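\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dl}[1]{\,\frac{d#1}{#1}}

\title{Diffusion Models Paint Over a Gaussian Sketch:\\
Matching Error Bounds for the Exact Probability Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a generated image can be predicted from its noise seed and the mean and covariance of the data? For Gaussian data the probability flow ODE has a closed-form solution, and experiments show that this formula also anticipates samples from non-Gaussian data. We determine its error up to a universal constant. For the exact score of any distribution with finite second moment, and at every noise level, the root mean square distance between the true trajectory and the closed-form one lies between $W$ and $CW$. Here $W$ is the 2-Wasserstein distance from the noised data to its Gaussian fit, and $C$ depends on neither the dimension, the covariance spectrum, nor any regularity of the data. The closed form is therefore within a constant factor of every predictor with Gaussian output, including the best affine function of the seed. The corresponding statement for the optimal transport map is false, even in two dimensions. We also express the error, up to constants, through denoising losses, and derive guarantees for skipping early sampling steps and for the agreement of different models that share a seed. The proof shows that errors made at different noise levels add in quadrature, up to a constant.
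\end{abstract}

\section{Introduction}

Picture a painter working over an underdrawing. Each layer of paint departs a little from the one beneath it, and there are many layers. The finished picture might still follow the drawing, or the small departures might reinforce one another until the composition has moved. Diffusion models \cite{sohl,ho,song} come with an underdrawing of their own. Wang and Vastola \cite{painters} solved the probability flow ODE for Gaussian data with mean $\mu$ and covariance $\Sigma$. A seed $z$ produces the image $\mu+\Sigma^{1/2}z$, and its principal components appear in order of decreasing variance. How closely does a model of non-Gaussian data follow this sketch?

Experiments suggest that it follows it well. The Gaussian formula predicts the early trajectory and the final layout of trained models \cite{painters,unreasonable,li}. It also accounts for much of the agreement \cite{rmt} between models trained on disjoint data \cite{kadkhodaie,zhang}. The theory is less complete. The closest result is the stability theorem of Chewi, Eichinger and Pooladian \cite{cep}, which bounds the error by a Wasserstein distance times a logarithm. That logarithm grows with the dimension and diverges as the data become Gaussian, and they suggest that it is unnecessary.

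Our aim is to find the true size of the error. We assume only that the score is exact and that the data have a finite second moment, and we measure errors in root mean square over the seed. We prove that (i) at every noise level, the error of the Gaussian solution is comparable, with universal constants, to the Wasserstein distance between the noised data and its Gaussian fit; (ii) the squared error of the final sample is comparable to a weighted integral of the gap between linear and optimal denoising losses; and (iii) optimal transport maps obey no bound like (i).

Our main contribution is the upper bound in (i). Closeness of two distributions says only that \emph{some} pairing of their samples is close. We show that the pairing by a shared seed is always nearly the best one. This removes the logarithm of \cite{cep} when the reference distribution is Gaussian, and it does so uniformly over all covariance matrices. The uniformity matters for images, whose spectra span many orders of magnitude, and it is the source of nearly all the difficulty.

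\section{Probability flow basics}
\label{sec:basics}

\paragraph{Forward and reverse diffusion.}
Let $X\sim p$ take values in $\R^D$, with mean $\mu$ and finite, possibly singular, covariance $\Sigma$. We index time by noise variance. Thus $Y_t=X+\xi_t$ for an independent standard Brownian motion $\xi$, and $Y_t$ has law $p_t=p*\N(0,tI)$. The endpoint estimate, or ideal denoiser, is
\[
m_t(y)=\E[X\mid Y_t=y]=y+t\,\partial\log p_t(y),
\]
where $\partial$ is the spatial gradient. Sampling integrates the probability flow ODE \cite{song,karras}
\begin{equation}\label{eq:ode}
\dot x_t=-\tfrac12\,\partial\log p_t(x_t)=\frac{x_t-m_t(x_t)}{2t}
\end{equation}
toward $t=0$. The variance-preserving state of \cite{painters}, with signal and noise scales $\alpha$ and $\sigma$, is $\alpha x_t$ at $t=\sigma^2/\alpha^2$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|=(\E|\cdot|^2)^{1/2}$, and $\ip{\cdot}{\cdot}$ for the inner product belonging to $\|\cdot\|$. The 2-Wasserstein distance is $W_2$. Constants hidden in $\lesssim$ and $\asymp$ are universal.

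\paragraph{Seeds and samples.}
In the variables $x_t/\sqrt t$ and $1/\sqrt t$, Eq.~\ref{eq:ode} is regular at $t=\infty$. Each seed $z=\lim_{t\to\infty}x_t/\sqrt t$ determines a unique trajectory on $(0,\infty)$, and $z\sim\N(0,I)$ gives $x_t\sim p_t$ \cite[Sec.~4.1]{wan}. Since $Y_t-m_t(Y_t)=\E[\xi_t\mid Y_t]$, every orthogonal projection $\Pi$ of rank $k$ satisfies $\|\Pi\dot x_t\|\le\sqrt{k}/(2\sqrt t)$. Hence the sample $x_0=\lim_{t\to0}x_t$ exists almost surely and in $L^2$, it has law $p$, and
\begin{equation}\label{eq:speed}
\|\Pi(x_t-x_0)\|\le\sqrt{kt}.
\end{equation}
The map $z\mapsto x_0$ is also known as the Kim--Milman map \cite{km}.

\paragraph{The Gaussian solution.}
Let $g=\N(\mu,\Sigma)$ be the Gaussian fit of $p$, and let $g_t=\N(\mu,\Sigma+tI)$. With $g$ in place of $p$, the trajectory from the same seed is \cite{painters}
\begin{equation}\label{eq:gauss}
x^g_t=\mu+(\Sigma+tI)^{1/2}z .
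\end{equation}
We will use the commuting matrices
\[
a_t=t(\Sigma+tI)^{-1},\qquad R_t=(I-a_t)^{1/2}.
\]
Directions with $a_t\approx0$ form the outline already drawn at time $t$, and those with $a_t\approx I$ are details still to come. The best linear denoiser is $\mu+R_t^2(y-\mu)$. The ideal one differs from it by
\[
v_t(y)=m_t(y)-\mu-R_t^2(y-\mu).
\]

\section{First observations about the Gaussian prediction}
\label{sec:obs}

\paragraph{How small could the error be?}
The pair $(x_t,x_t^g)$ couples $p_t$ with $g_t$, so $\|x_t-x_t^g\|\ge W_2(p_t,g_t)$. Changing the Gaussian cannot help much. Gelbrich's inequality \cite{gelbrich} states that $W_2(g,\tilde g)\le W_2(p,\tilde g)$ for every Gaussian $\tilde g$, and so
\begin{equation}\label{eq:gelbrich}
W_2(p,g)\le2\,W_2(p,\tilde g).
\end{equation}
Any predictor of $x_0$ whose output is Gaussian therefore has error at least $\frac12W_2(p,g)$.

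\paragraph{What do existing bounds give?}
The usual argument, which goes back to Otto and Villani \cite{ov}, integrates the norm of the score mismatch over time. It bounds the error by relative entropy \cite[Thm.~3.3]{cep}, which is infinite for point clouds and for data on curved manifolds. For $0\prec\Sigma\preceq I$ and $W=W_2(p,g)$ it also gives \cite[Thm.~3.5]{cep}
\[
\|x_0-x_0^g\|\lesssim W\log\Big(2+\frac{D+\E|X|^2}{W^2}\Big).
\]
The logarithm counts the octaves of noise that can contribute. To remove it we will show that different octaves cannot keep pushing the sample in the same direction.

\paragraph{Could optimal transport be the explanation?}
The map $z\mapsto x_0$ often resembles the optimal transport map from $\N(0,I)$ to $p$ \cite{khrulkov}, although the two differ in general \cite{ls}. For Gaussian data they coincide. However, the known Lipschitz stability bound for optimal maps depends on a condition number \cite{manole}, and some such dependence is unavoidable here.

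\begin{proposition}\label{prop:ot}
For every $L>0$ there is a distribution $p$ on $\R^2$ with finite second moment whose quadratic optimal transport map $S$ from $\N(0,I)$ satisfies $\|S(z)-x_0^g\|>L\,W_2(p,g)$.
\end{proposition}

In the example (Appendix~\ref{app:ot}), a faint detail oscillates as a function of the outline. Optimal transport shifts the outline by much more than the amplitude of that detail, in order to align the detail with the seed. We now show that diffusion never does this.

\section{Theoretical analysis of non-Gaussian trajectories}
\label{sec:theory}

\subsection{The error of the Gaussian solution}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every dimension $D$, every distribution $p$ on $\R^D$ with finite second moment, and every $t\ge0$, the exact probability flow satisfies
\begin{equation}\label{eq:main}
W_2(p_t,g_t)\;\le\;\|x_t-x_t^g\|\;\le\;C\,W_2(p_t,g_t).
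\end{equation}
The same holds with $g$ replaced throughout by any other Gaussian, degenerate or not. For the Gaussian fit, the upper bound also holds when both trajectories start from a common state at a finite time $T>t$:
\begin{equation}\label{eq:finite}
\big\|x_t-\mu-(\Sigma+tI)^{1/2}(\Sigma+TI)^{-1/2}(x_T-\mu)\big\|\le C\,W_2(p_t,g_t).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Point clouds, separated mixtures and manifolds are all allowed, and the map $z\mapsto x_0$ may be discontinuous. By Eq.~\ref{eq:gelbrich}, the error of $\mu+\Sigma^{1/2}z$ is at most $2C$ times that of any predictor with Gaussian output. In particular, if the sample is close to \emph{some} affine function of the seed, it is close to this one.

\subsection{Reading the error from denoising losses}

Let $\lambda_k$ and $u_k$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Let $\mmse_k(t)=\E\,(u_k\cdot(X-m_t(Y_t)))^2$ be the ideal denoising loss along $u_k$. The linear denoiser has loss $\lambda_kt/(\lambda_k+t)$ in that direction. Define the \emph{denoising gap}
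\begin{equation}\label{eq:gap}
\Gap=2\sum_k\int_0^\infty\frac{\lambda_k}{\lambda_k+t}\left(\frac{\lambda_kt}{\lambda_k+t}-\mmse_k(t)\right)\frac{dt}{t}
=2\int_0^\infty\|R_tv_t(Y_t)\|^2\dl t .
\end{equation}
The two expressions agree because $X-m_t(Y_t)$ is orthogonal to every function of $Y_t$.

\begin{theorem}\label{thm:gap}
For every $p$ with finite second moment, $W_2^2(p,g)\le\Gap\le15\,W_2^2(p,g)$.
\end{theorem}

The lower bound comes from the martingale coupling of stochastic localization \cite{eldan,emz}. For the upper bound we write $X$ as a Gaussian plus a residual, and bound what the residual can reveal about the Gaussian over all noise levels (Appendix~\ref{app:gap}). Theorem~\ref{thm:gap} is an ingredient in the proof of Theorem~\ref{thm:main}. Together they give
\[
\E\,|x_0-\mu-\Sigma^{1/2}z|^2\;\asymp\;W_2^2(p,g)\;\asymp\;\Gap .
\]

\subsection{Why errors do not accumulate}

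The Gaussian solution started at $x_t$ would end at $\mu+R_t(x_t-\mu)$. Along the true trajectory this forecast changes at rate $-R_tv_t(x_t)/(2t)$, so
\[
x_0-x_0^g=\frac12\int_0^\infty R_tv_t(x_t)\dl t .
\]
In view of Eq.~\ref{eq:gap}, we must bound the square of this integral by the integral of the square. Martingale increments have this property, but the trajectory is deterministic given its seed. Three facts take the place of the missing martingale.

\paragraph{Late motion has a bounded Stein kernel.}
The displacement $x_t-x_0$ is the weighted divergence of a matrix field with operator norm at most $\sqrt t$. Terms that are quadratic in the non-Gaussian part of the denoiser's Jacobian then cost no factor of dimension.

\paragraph{Only one interaction is undamped.}
The Gaussian dynamics damp most of the deviation of this matrix field from its Gaussian value. The exception is the block through which noise in the details moves the outline. With a wide spectrum, this block can persist for arbitrarily many octaves. The symmetry of third derivatives of $\log p_t$ shows that it can be reinforced only to the extent that it varies along directions in which the posterior is uncertain.

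\paragraph{Such variation has a finite budget.}
For a fixed function $f$ of the trajectory, the energy $t\,\E|\partial f/\partial x_t|^2$ increases with $t$, at a rate set by the posterior covariance. The associated resolvents therefore decrease, and their total decrease is at most the identity. This monotonicity rests on the Jacobian computation of Kim and Milman \cite{km}. Klartag and Putterman \cite{kp} used the same flow to compare spectra of log-concave measures under convolution.

\paragraph{Summary.}
Errors from different octaves can reinforce each other through one mechanism only, and the total of that reinforcement is bounded by a multiple of the denoising gap.

\section{Applications: teleportation, outlines, and shared seeds}

All statements here concern exact scores and data with finite second moment.

\subsection{When can early steps be skipped?}

The teleportation method of \cite{painters} replaces the start of sampling by Eq.~\ref{eq:gauss} and hands the state to the network at time $t$. By Theorem~\ref{thm:main}, the error at the handover is $\asymp W_2(p_t,g_t)$. So teleportation reproduces the state seed by seed exactly when it reproduces the state's distribution, up to a constant. Convolution contracts $W_2$, which also gives $\|x_t-x_t^g\|\le C\|x_s-x_s^g\|$ for $s\le t$. Accuracy at one noise level thus certifies accuracy at all higher ones.

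\subsection{Outline first, for non-Gaussian data}

Appendix~\ref{app:gap} shows that $\|v_t(x_t)\|^2\le\Gap$ for all $t$. Since $m_t(x_t)=\mu+R_t^2(x_t-\mu)+v_t(x_t)$, the two theorems give
\[
\sup_{t>0}\Big\|m_t(x_t)-\mu-\sum_k\sqrt{\frac{\lambda_k}{\lambda_k+t}}\;\sqrt{\lambda_k}\,(u_k\cdot z)\,u_k\Big\|\le(C+4)\,W_2(p,g).
\]
Up to this error, the endpoint estimate acquires component $k$ as $t$ falls past $\lambda_k$, on the schedule found in \cite{painters}. For example, suppose that $X=\mu+\sum_j\zeta_jw_j$ for fixed vectors $w_j$ and independent standardized coefficients $\zeta_j$, each within $\eta$ of $\N(0,1)$ in $W_2$. Coupling the coefficients separately gives $W_2(p,g)\le\eta\sqrt{\tr\Sigma}$. The relative error is then $O(\eta)$, however overcomplete or ill-conditioned the $w_j$ are.

The layout can be predictable even when the clean data are far from Gaussian. Let $\Pi$ project onto $k$ directions, such as the top principal components. Applying Eq.~\ref{eq:speed} to both trajectories gives
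\[
\|\Pi(x_0-x_0^g)\|\le\inf_{t\ge0}\big\{C\,W_2(p_t,g_t)+2\sqrt{kt}\,\big\}.
\]
It is enough that the data look Gaussian at a noise level that still leaves these components intact.

\subsection{Agreement between models}

Let $x_0$ and $\tilde x_0$ be generated from the same seed by the exact flows of $p$ and $\tilde p$. Comparing both with one Gaussian solution gives
\[
W_2(p,\tilde p)\le\|x_0-\tilde x_0\|\le C\inf_{\tilde g\ \mathrm{Gaussian}}\big\{W_2(p,\tilde g)+W_2(\tilde p,\tilde g)\big\}.
\]
This complements the analysis of linear denoisers in \cite{rmt}. It applies even to two models that retrieve images from disjoint training sets.

\section{Discussion}

What does it mean when the Gaussian solution predicts a diffusion model's output? For exact scores, it means that the data are close to Gaussian in Wasserstein distance, and the converse holds as well. The dynamics cannot amplify a small departure from Gaussianity by more than a constant factor.

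Our results have limits. We have not computed $C$, and the value implicit in the proof is large. The bounds average over seeds, and they cover neither learned scores nor discretization. The teleportation bound concerns the state at the handover, and says nothing about how the remaining nonlinear flow treats that error. How close a given image distribution is to its Gaussian fit remains an empirical question, which Eq.~\ref{eq:gap} reduces to one about denoising losses.

Finally, the stability theorem of \cite{cep} allows non-Gaussian references, whereas our proof uses the linearity of the reference flow. We do not know whether a bound like Eq.~\ref{eq:main} holds around every log-concave distribution.

\appendix

\section{Derivation of the denoising gap bounds}
\label{app:gap}

Translate the data so that $\mu=0$, and write $W=W_2(p,g)$. In this appendix and the next we use the symmetric matrix fields
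\[
V_t(y)=\frac{\Cov(X\mid Y_t=y)}{t}=I+t\,\partial^2\log p_t(y)\succeq0,\qquad
H_t=V_t-R_t^2=\partial v_t,\qquad F_t=\sqrt t\,H_t .
\]
For Gaussian data, $H$ and $F$ vanish. Norms of fields at time $t$ are taken under $p_t$.

\subsection{The martingale coupling}

\begin{lemma}\label{lem:mart}
We have $\Gap=\int_0^\infty\|F_t\|^2\dl t$. Moreover $W^2\le\Gap$, and $\|v_t\|^2\le\Gap$ for every $t$.
\end{lemma}

\begin{proof}
Put $\gamma=1/t$, $S_\gamma=tV_t(Y_t)$ and $S^g_\gamma=tR_t^2=\Sigma(I+\gamma\Sigma)^{-1}$. The filtering equation of stochastic localization \cite{eldan,emz} gives a standard Brownian motion $w$ with
\[
m_{1/\gamma}(Y_{1/\gamma})=\int_0^\gamma S\,dw,\qquad X=\int_0^\infty S\,dw .
\]
Since $\int_0^\infty(S^g)^2d\gamma=\Sigma$, the vector $\hat X=\int_0^\infty S^gdw$ has law $g$. The linear denoiser has error covariance $S^g$, so $S^g-\E S=\E[vv^T]\succeq0$. It\^o's isometry now evaluates $\|X-\hat X\|^2$ in two ways:
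\[
\|X-\hat X\|^2=\int_0^\infty\|S-S^g\|^2d\gamma=\int_0^\infty\|F_t\|^2\dl t,
\qquad
\|X-\hat X\|^2=2\int_0^\infty\tr\big[S^g(S^g-\E S)\big]d\gamma=\Gap .
\]
This proves the first two claims. For the third, note that $\tr\E S_\gamma=\tr\Sigma-\int_0^\gamma\|S\|^2$, and likewise for $S^g$. Hence
\[
\|v_{1/\gamma}\|^2=\int_0^\gamma\big(\|S\|^2-|S^g|^2\big)
=\int_0^\gamma\Big(\|S-S^g\|^2-2\tr\big[S^g(S^g-\E S)\big]\Big)\le\Gap.\qedhere
\]
\end{proof}

\subsection{A side information inequality}

\begin{lemma}\label{lem:side}
Let $G$ and $\delta$ be square integrable random vectors with any joint law. Let $Y^1_r=G+\xi^1_r$ and $Y^2_r=\delta+\xi^2_r$, where $\xi^1,\xi^2$ are standard Brownian motions independent of each other and of $(G,\delta)$. Then
\[
\int_0^\infty\|\Delta_r\|^2\dl r\le\|\delta\|^2,\qquad\text{where}\quad
\Delta_r=\E[G\mid Y^1_r,Y^2_r]-\E[G\mid Y^1_r].
\]
\end{lemma}

\begin{proof}
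Index the observations by $\gamma=1/r$. Let $f_0(\gamma)=\mmse(G\mid Y^1_\gamma)$, $f(\gamma)=\mmse(G\mid Y^1_\gamma,Y^2_\gamma)$ and $h(\gamma)=\mmse(\delta\mid Y^1_\gamma,Y^2_\gamma)$. Then $\|\Delta\|^2=f_0-f$, and $h$ is nonincreasing.

The I-MMSE formula \cite{gsv} states that the mutual information across a Gaussian channel is half the integral of the minimum mean squared error over the signal-to-noise ratio. Apply it to the pair $(G,\delta)$, and then separately to the two terms of the chain rule:
\begin{align*}
\int_0^\gamma(f+h)&=2I(G;Y^1_\gamma)+2I(\delta;Y^2_\gamma\mid Y^1_\gamma)\\
&=\int_0^\gamma f_0+\int_0^\gamma\mmse(\delta\mid Y^1_\gamma,Y^2_u)\,du\;\ge\;\int_0^\gamma f_0+\gamma h(\gamma).
\end{align*}
Thus $\int_0^\gamma(f_0-f)\le\int_0^\gamma(h(u)-h(\gamma))\,du=\int_0^\gamma u\,(-dh(u))$ for almost every $\gamma$. Multiply by $\gamma^{-2}$ and integrate. Tonelli's theorem gives $\int_0^\infty(f_0-f)\dl\gamma\le\int_0^\infty(-dh)\le\|\delta\|^2$.
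\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Couple $X$ optimally with $G\sim g$ and put $\delta=X-G$, so that $\|\delta\|=W$. Fix $t$ and let $r=t/2$. Then $Y=Y^1_r+Y^2_r$ observes $X$ with noise variance $t$. By symmetry,
\[
\E[\xi^1_r\mid Y]=\E[\xi^2_r\mid Y]=\tfrac12(Y-m_t(Y))=:\bar\xi .
\]
Since $G$ is Gaussian, $\E[\xi_r^1\mid Y^1_r,Y^2_r]=a_rY^1_r-\Delta_r$. Substitute $Y^1_r=Y-\delta-\xi^2_r$ and condition on $Y$ to get
\[
(I+a_r)\,\bar\xi=a_r\big(Y-\E[\delta\mid Y]\big)-\E[\Delta_r\mid Y].
\]
We have $2a_r(I+a_r)^{-1}=a_t$ and $v_t(Y)=a_tY-2\bar\xi$. Therefore
\[
v_t(Y)=a_t\,\E[\delta\mid Y]+2(I+a_r)^{-1}\E[\Delta_r\mid Y].
\]
On each eigenspace of $\Sigma$ with positive eigenvalue, $da=a(1-a)\,dt/t$, while $R_t$ vanishes on the kernel. So for $\theta>0$,
\[
\int_0^\infty R_t^{2\theta}a_t^2\dl t\preceq\Big(\int_0^1a(1-a)^{\theta-1}da\Big)I=\frac{I}{\theta(\theta+1)} .
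\]
Jensen's inequality, Minkowski's inequality and Lemma~\ref{lem:side} yield
\begin{equation}\label{eq:square}
\Big(\int_0^\infty\|R_t^\theta v_t\|^2\dl t\Big)^{1/2}\le\Big(2+\frac1{\sqrt{\theta(\theta+1)}}\Big)W .
\end{equation}
Taking $\theta=1$ gives $\Gap\le(9+4\sqrt2)W^2\le15W^2$. The lower bound is in Lemma~\ref{lem:mart}.\qed

\section{Derivation of the trajectory bound}
\label{app:main}

Until Sec.~\ref{sec:approx} we assume that $p$ is \emph{regular}, meaning that $p=\nu*\N(0,t_0I)$ with $\nu$ compactly supported and $t_0>0$. We keep $\mu=0$. Then all spatial derivatives of $\log p_t$ of order at least two are bounded, and the flow maps are smooth and bi-Lipschitz on bounded time intervals, including $t=0$. Also, $H_t=t[\partial^2\log p_t+(\Sigma+tI)^{-1}]$ is bounded by a $p$-dependent multiple of $t/(1+t)^2$. In particular,
\begin{equation}\label{eq:apriori}
b_t:=\|F_t\|\qquad\text{satisfies}\qquad\int_0^\infty b_t\dl t<\infty,\qquad\int_0^\infty b_t^2\dl t=\Gap .
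\end{equation}
Regularity only justifies the calculations. No constant below depends on it. Our goal is
\begin{equation}\label{eq:goal}
\|x_0-R_Tx_T\|\lesssim W\qquad\text{for all }T>0 .
\end{equation}

\subsection{Calculus along trajectories}

Through the flow, a function of $x_t$ is also a function of $x_s$ for any other $s$. All our random variables thus live in one $L^2$ space. A prime denotes the derivative with respect to $\log t$ along trajectories. For a matrix field, $\|\cdot\|_\infty$ is the essential supremum of its operator norm. Scalar operators act on matrix fields entry by entry, and scalar quadratic forms are summed over entries. Note that $R'=-\frac12aR$.

\paragraph{Gradient and divergence.}
At time $t$, put $\nabla=\sqrt t\,\partial$ and $\epsilon=(x_t-m_t)/\sqrt t$, so that $x'=\frac12\sqrt t\,\epsilon$. The adjoint of $\nabla$ is $\nabla^*u=\epsilon\cdot u-\sum_i\nabla_iu_i$. Since $\nabla\epsilon=I-V$, integration by parts gives
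\begin{equation}\label{eq:div}
\|\nabla^*u\|^2=\E[u^T(I-V)u]+\E\sum_{i,j}\nabla_ju_i\nabla_iu_j\le\|u\|^2+\|\nabla u\|^2 .
\end{equation}
If $f$ is constant along trajectories, differentiating its transport equation in space gives
\begin{equation}\label{eq:grad}
(\nabla f)'=\tfrac12V\nabla f .
\end{equation}

\paragraph{Monotone resolvents.}
Let $A=A_t=\nabla^*\nabla=(y-m_t)\cdot\partial-t\sum_i\partial_i^2$. This is the nonnegative self-adjoint operator with form $\ip{\nabla f}{\nabla h}$. The form domain is the Sobolev space $H^1(p)$ for every $t>0$. By Eq.~\ref{eq:grad}, the form has derivative
\[
A'(f,h)=\E[\nabla f^TV\nabla h],\qquad A'(f,f)\ge0 .
\]
Let $Q=(1+A)^{-1}$. Since $V$ is bounded and continuous along trajectories, the resolvent identity gives, for fixed $f,h\in L^2$,
\begin{equation}\label{eq:res}
\ip{f}{Qh}'=-A'(Qf,Qh).
\end{equation}
We have $0\le Q\le1$ on $L^2$. As the resolvent of a diffusion generator, $Q$ is a Markov operator, so it also contracts $\|\cdot\|_\infty$.

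\paragraph{Conditional expectations.}
For $s\le t$, let $P_{s,t}f=\E[f(Y_t)\mid Y_s=\cdot\,]$. Its adjoint is $P^*_{s,t}f=\E[f(Y_s)\mid Y_t=\cdot\,]$. The heat equation gives
\begin{equation}\label{eq:heat}
(P_{s,t}f)'=\tfrac12A_sP_{s,t}f\quad\text{(varying $s$)},\qquad
(P^*_{s,t}f)'=-\tfrac12A_tP^*_{s,t}f\quad\text{(varying $t$)}.
\end{equation}
The law of total covariance reads
\begin{equation}\label{eq:total}
tV_t=s\,P^*_{s,t}V_s+\Cov(m_s(Y_s)\mid Y_t).
\end{equation}

\paragraph{Evolution of $F$.}
Take two spatial derivatives of $\partial_t\log p_t=\frac12\sum_i\partial_i^2\log p_t+\frac12|\partial\log p_t|^2$. This gives $V'=-\frac12AV+V^2-V$. Subtracting $(R^2)'=R^4-R^2$ and multiplying by $\sqrt t$, we obtain
\begin{equation}\label{eq:F}
F'=-\tfrac12AF+\tfrac12F+\big(R^2F-Fa+\sqrt t\,H^2\big).
\end{equation}

\subsection{A Stein kernel for the displacement}

Along each trajectory, let $M$ solve
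\[
M'=-\tfrac12VM+\tfrac12\sqrt t\,I,\qquad M\to0\ \text{ as }t\to0 .
\]
Since $V\succeq0$, Duhamel's formula gives $\|M\|_\infty\le\sqrt t$. If $f\in H^1(p)$ is constant along trajectories, Eq.~\ref{eq:grad} gives $(M^T\nabla f)'=\frac12\sqrt t\,\nabla f$. Because $\E\nabla f=\E[\epsilon f]$, integration in time yields
\begin{equation}\label{eq:stein}
\E[(x_t-x_0)f]=\E[M^T\nabla f].
\end{equation}
With $R^2$ in place of $V$, the solution is $M^g=\sqrt t\,(I+R)^{-1}$. Our main object is the weighted deviation
\[
\Psi=(M-M^g)R .
\]
It satisfies $\|\Psi\|_\infty\le2\sqrt t$ and
\begin{equation}\label{eq:Psi}
2\Psi'=-R^2\Psi-\Psi a-HMR,\qquad HMR=H\Psi+FR(I+R)^{-1},\qquad\|HMR\|\le b_t .
\end{equation}

\begin{lemma}\label{lem:error}
$\displaystyle\|x_0-R_Tx_T\|^2=\int_0^T\Big(\E\big[v^TR(I+R)^{-1}v\big]-\ip F\Psi\Big)\dl t$.
\end{lemma}

\begin{proof}
Let $\phi=Rx_t-x_0$, which vanishes at $t=0$. Since $v=ax_t-\sqrt t\,\epsilon$, we have $\phi'=-\frac12Rv$. Also,
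\[
\E[vx_t^T]=a(\Sigma+tI)-tI=0 .
\]
Hence $(\|\phi\|^2)'=-\ip{Rv}{\phi}=-\ip{Rv}{x_t-x_0}$. By Eq.~\ref{eq:stein} and $\nabla v=F$, this equals $-\ip F{MR}=-\ip F\Psi-\ip F{M^gR}$. Finally, $\E F=\E[\epsilon v^T]=-\E[vv^T]/\sqrt t$.
\end{proof}

By Eq.~\ref{eq:square} with $\theta=\frac12$, the first term in Lemma~\ref{lem:error} contributes at most $10W^2$. By Theorem~\ref{thm:gap}, Eq.~\ref{eq:goal} will follow from
\begin{equation}\label{eq:target}
\int_0^\infty|\ip F\Psi|\dl t\lesssim\Gap .
\end{equation}

Put $\psi=Q\Psi$, so that $\Psi=\psi+A\psi$, $\|\psi\|_\infty\le2\sqrt t$ and $\|A\psi\|_\infty\le4\sqrt t$. We track two dissipation rates,
\[
c_t^2=A'(\psi,\psi),\qquad n_t^2=\|R\Psi\|^2+\|\Psi a^{1/2}\|^2,
\]
and two local averages of $b$,
\[
\bar b_t=\int_0^t\sqrt{s/t}\;b_s\dl s,\qquad
\ell_t^2=b_{t/4}^2+\bar b_t^2+\int_{t/4}^tb_s^2\dl s .
\]
Young's convolution inequality in $\log t$ gives $\int_0^\infty\ell_t^2\dl t\lesssim\Gap$. Errors will be measured in units of
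\[
\rho_t=\ell_t(\ell_t+c_t+n_t).
\]

\subsection{Two preparatory estimates}

Call a linear map between spaces of matrix fields \emph{admissible} if it is bounded by a universal constant both in $\|\cdot\|$ and in $\|\cdot\|_\infty$. It may change the shape of the matrices. Transposition and $Q$ are examples.

\begin{lemma}\label{lem:product}
If $L$ and $\tilde L$ are admissible, then $\|(L\Psi_t)^T(\tilde L\Psi_t)\|\lesssim\sqrt t\;\bar b_t$.
\end{lemma}

\begin{proof}
For $s\le t$, let
\[
\Psi^s=\exp\Big(-\frac12\int_s^tR_r^2\dl r\Big)\,\Psi_s\,\exp\Big(-\frac12\int_s^ta_r\dl r\Big),
\]
regarded as a function of $x_t$. Both exponentials are contractions. So $\Psi^t=\Psi_t$ and $\|\Psi^s\|_\infty\le2\sqrt s$, and Eq.~\ref{eq:Psi} gives $\|d\Psi^s/d\log s\|\le b_s/2$. Differentiate $(L\Psi^s)^T(\tilde L\Psi^s)$ in $\log s$. In each of the two terms, bound the differentiated factor in $\|\cdot\|$ and the other factor in $\|\cdot\|_\infty$. The derivative has norm $\lesssim\sqrt s\,b_s$. The product vanishes as $s\to0$, so integration gives the claim.
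\end{proof}

\begin{lemma}\label{lem:compare}
If $t/4\le s\le t$ and $f$ is $\psi_t$ or $A_t\psi_t$, then
$\big|\ip{F_t}f-\sqrt{t/s}\,\ip{F_s}{P_{s,t}f}\big|\lesssim\rho_t$.
\end{lemma}

\begin{proof}
By Eqs.~\ref{eq:heat} and \ref{eq:F}, for $s<r<t$,
\[
\frac{d}{d\log r}\Big(\sqrt{t/r}\,\ip{F_r}{P_{r,t}f}\Big)=\sqrt{t/r}\;\ip{R_r^2F_r-F_ra_r+\sqrt r\,H_r^2}{P_{r,t}f}.
\]
We have $R_r^2\preceq4R_t$ and $a_r\preceq a_t^{1/2}$, and these matrices commute. The operators $P_{r,t}$, $Q$ and $1-Q$ are $L^2$ contractions that commute with constant matrices. The first two terms are therefore $\lesssim b_rn_t$. The matrix $H_r^2$ has nuclear norm $|H_r|^2$, so the third term is $\lesssim\sqrt r\,\|H_r\|^2\|f\|_\infty\lesssim b_r^2$. Now integrate over $r$.
\end{proof}

\subsection{The undamped interaction}

\begin{lemma}\label{lem:key}
$|\ip{F_t}{A_t\psi_t}|\lesssim\rho_t$.
\end{lemma}

\begin{proof}
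Fix $t$, and write $\psi,c,n,\bar b$ for the values at time $t$. Let $s_0=t/4$ and $s\in(t/4,t/2)$, and put $\tilde\psi=P_{s,t}\psi$. In this proof $\nabla$ and $\nabla^*$ are taken at time $s$. We will average over $s$ at the end.

\medskip\noindent\emph{Step 1: reduction to a divergence.}
Gaussian integration by parts gives $\E[(Y_t-Y_s)\cdot\partial\psi(Y_t)\mid Y_s]=(t-s)\sum_i\partial_i^2\tilde\psi$. Hence
\[
P_{s,t}A_t\psi=A_s\tilde\psi+\E\big[(m_s(Y_s)-m_t(Y_t))\cdot\partial\psi(Y_t)\mid Y_s\big].
\]
Only the weak form of $A_t\psi$ is needed here, because the heat kernel of variance $t-s$, divided by $p_t$, lies in $H^1(p_t)$. By Jensen's inequality and Eq.~\ref{eq:total}, the last term has norm at most $c$.

Define vector fields $u^{kl}$ by $u^{kl}_i=\nabla_l\tilde\psi_{ki}$. The array $\nabla_l(F_s)_{ki}$ is a multiple of the third derivative of $\log p_s$, so it is symmetric in its three indices. Therefore
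\[
\ip{F_s}{A_s\tilde\psi}=\sum_{k,l,i}\ip{\nabla_i(F_s)_{kl}}{\nabla_l\tilde\psi_{ki}}=\sum_{k,l}\ip{(F_s)_{kl}}{\nabla^*u^{kl}} .
\]
With Lemma~\ref{lem:compare}, this gives
\begin{equation}\label{eq:reduce}
|\ip{F_t}{A_t\psi}|\lesssim\rho_t+b_s\,c+b_s\Big(\sum_{k,l}\|\nabla^*u^{kl}\|^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: three admissible maps.}
Arrange the derivatives of $\tilde\psi$ as rectangular matrices:
\[
(L_1\psi)_{(k,l),\,i}=\nabla_l\tilde\psi_{ki},\qquad
(L_2\psi)_{(k,l,j),\,i}=(L_3\psi)_{(k,l),\,(j,i)}=\nabla_j\nabla_l\tilde\psi_{ki}.
\]
Let $Z\sim\N(0,I)$ and $\vartheta=\sqrt{s/(t-s)}\le1$. With $\psi$ evaluated at $y+\sqrt{t-s}\,Z$,
\[
\nabla_l\tilde\psi(y)=\vartheta\,\E_Z[\psi Z_l],\qquad
\nabla_j\nabla_l\tilde\psi(y)=\vartheta^2\,\E_Z[\psi\,(Z_jZ_l-\delta_{jl})].
\]
For a fixed vector $w$, Bessel's inequality gives $|(L_1\psi)w|^2\le\E_Z|\psi w|^2$ and $|(L_2\psi)w|^2\le2\,\E_Z|\psi w|^2$. So $L_1$ and $L_2$ are admissible. The matrix $L_3\psi$ has the same Frobenius norm as $L_2\psi$. For its operator norm, take $D\times D$ matrices $\alpha,\beta$ with $|\alpha|=|\beta|=1$. Then
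\[
\Big|\sum\alpha_{kl}(L_3\psi)_{(k,l),(j,i)}\beta_{ji}\Big|
=\vartheta^2\,\Big|\E_Z\big[(\alpha Z)^T\psi\,(\beta^TZ)-\tr(\psi^T\alpha\beta)\big]\Big|\le2\|\psi\|_\infty,
\]
because $\alpha\beta$ has nuclear norm at most one. So $L_3$ is admissible too. Since $L_1$ and $L_2$ commute with right multiplication by constant matrices, we also have, for $r\le t$,
\begin{equation}\label{eq:Lbounds}
\|L_1\psi\|_\infty+\|L_2\psi\|_\infty\lesssim\sqrt t,\qquad
\|(L_1\psi)a_r^{1/2}\|+\|(L_2\psi)a_r^{1/2}\|\lesssim n .
\end{equation}

\medskip\noindent\emph{Step 3: a smooth substitute for the posterior covariance.}
Let $V^\flat$ be $V_{s_0}$ with its eigenvalues truncated at one. It is the Frobenius projection of $V_{s_0}$ onto the convex set $\{S\preceq I\}$, which contains $R_{s_0}^2$. Hence $|V^\flat-R_{s_0}^2|\le|H_{s_0}|$. Put
\[
K=P^*_{s_0,s}V^\flat,\qquad J=K-R_{s_0}^2,\qquad\kappa_s^2=t\,\big(\|J\|^2+\|\nabla J\|^2\big).
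\]
The field $K$ is smooth with bounded derivatives, and $0\preceq K\preceq I$. By Eq.~\ref{eq:heat}, $\|J\|^2$ has derivative $-\|\nabla J\|^2$ in $\log s$. Therefore
\begin{equation}\label{eq:kappa}
\int_{t/4}^{t/2}\kappa_s^2\dl s\lesssim t\,\|H_{s_0}\|^2\lesssim b_{t/4}^2 .
\end{equation}
Let $\Gamma^{kl}$ be the matrix with entries $\Gamma^{kl}_{ji}=\nabla_ju^{kl}_i$. Its $i$th column is $\vartheta\sqrt s\,\E_Z[\partial\psi_{ki}\,Z_l]$. Use Bessel's inequality in $l$, then $K^2\preceq K\preceq P^*_{s_0,s}V_{s_0}$ with the Markov property of $Y$, and finally Eq.~\ref{eq:total}:
\begin{equation}\label{eq:tangent}
\sum_{k,l}\|K\Gamma^{kl}\|^2\le s\sum_{k,i}\E|K(Y_s)\,\partial\psi_{ki}(Y_t)|^2
\le s\sum_{k,i}\E\big[\partial\psi_{ki}^T(P^*_{s_0,t}V_{s_0})\,\partial\psi_{ki}\big]\le2c^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the divergence estimate.}
Split $u^{kl}=(a_{s_0}-J)u^{kl}+Ku^{kl}$. For the first part, the inequality in Eq.~\ref{eq:div} and Eq.~\ref{eq:Lbounds} give
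\[
\sum_{k,l}\big\|\nabla^*\big((a_{s_0}-J)u^{kl}\big)\big\|^2
\lesssim\sum_{q=1,2}\|(L_q\psi)(a_{s_0}-J)\|^2+\sum_j\|(L_1\psi)\nabla_jJ\|^2\lesssim n^2+\kappa_s^2 .
\]
For the second part we use the identity in Eq.~\ref{eq:div}. Since $I-V_s=a_s-H_s$, its first term, summed over $k$ and $l$, is
\[
\|(L_1\psi)Ka_s^{1/2}\|^2-\ip{H_s}{K(L_1\psi)^T(L_1\psi)K}\lesssim n^2+\kappa_s^2+b_s\bar b .
\]
Here we used $K=R_{s_0}^2+J$, Eq.~\ref{eq:Lbounds} and Lemma~\ref{lem:product}.

For its second term, write $\nabla_j(Ku^{kl})_i=(\Gamma^{kl}K+N^{kl})_{ji}$, where $N^{kl}_{ji}=\sum_q\nabla_jJ_{iq}\,u^{kl}_q$. Dropping the superscripts, we must sum the expectations of
\[
\tr\big[(\Gamma K+N)^2\big]=\tr\big[(K\Gamma)^2\big]+\tr[N^2]+2\tr[\Gamma KN].
\]
The first trace is at most $|K\Gamma|^2$, and contributes at most $2c^2$ by Eq.~\ref{eq:tangent}. The second is at most $|N|^2$, and contributes at most $\sum_j\|(L_1\psi)\nabla_jJ\|^2\lesssim\kappa_s^2$. For the third,
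\[
\sum_{k,l}\tr[\Gamma^{kl}KN^{kl}]=\sum_{j,h,q}\big[(L_3\psi)^T(L_1\psi)\big]_{(j,h),\,q}\;\sum_iK_{hi}\nabla_iJ_{jq}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:product}, its expectation is $\lesssim\sqrt t\,\bar b\,\|\nabla J\|\le\bar b\,\kappa_s$. Altogether,
\[
\sum_{k,l}\|\nabla^*u^{kl}\|^2\lesssim(c+n+\kappa_s+b_s+\bar b)^2 .
\]
Insert this into Eq.~\ref{eq:reduce} and average over $s\in(t/4,t/2)$ with respect to $ds/s$. Cauchy--Schwarz and Eq.~\ref{eq:kappa} bound the result by a multiple of $\rho_t$.
\end{proof}

It remains to treat $\omega_t=\ip{F_t}{\psi_t}$, the other part of $\ip{F_t}{\Psi_t}$.

\begin{lemma}\label{lem:low}
For every $s>0$,
\[
\big|\omega_s-\tfrac12\omega_{4s}\big|\lesssim\rho_{4s}+\int_s^{4s}\rho_r\dl r+b_s\Big(\int_s^{4s}(b_r^2+c_r^2+n_r^2)\dl r\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $s\le r\le4s$, let $\bar F_r=P^*_{s,r}F_s$. Then $\|\bar F_r\|\le b_s$ and $\bar F'=-\frac12A\bar F$. By Eq.~\ref{eq:res},
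\[
\ip{\bar F}{Q\bar F}'=-\ip{\bar F}{(1-Q)\bar F}-A'(Q\bar F,Q\bar F),
\qquad\text{so}\qquad\int_s^{4s}A'(Q\bar F,Q\bar F)\dl r\le b_s^2 .
\]
The pairing $\ip{\bar F_r}{\psi_r}$ equals $\omega_s$ at $r=s$. By Lemma~\ref{lem:compare}, it equals $\frac12\omega_{4s}+O(\rho_{4s})$ at $r=4s$. Its derivative is
\[
\ip{\bar F}\psi'=-\tfrac12\ip{\bar F}{A\psi}+\ip{Q\bar F}{\Psi'}-A'(Q\bar F,\psi).
\]
The first term is $O(\rho_r)$ by Lemmas~\ref{lem:compare} and \ref{lem:key}. The second is $O(b_s(b_r+n_r))$ by Eq.~\ref{eq:Psi}. The third is at most $c_r\,A'(Q\bar F,Q\bar F)^{1/2}$ in absolute value. Integrate and apply Cauchy--Schwarz.
\end{proof}

\subsection{Closing the estimate}

Let $\mathcal D=\int_0^\infty(c_t^2+n_t^2)\dl t$. Consider the energy $\Lambda=\ip\Psi{\Psi+\psi}\ge0$, which vanishes as $t\to0$. Since $Q\ge0$ commutes with constant matrices, $\ip\psi{R^2\Psi+\Psi a}\ge0$. So Eqs.~\ref{eq:res} and \ref{eq:Psi} give
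\begin{equation}\label{eq:energy}
\Lambda'=-c^2+2\ip{\Psi+\psi}{\Psi'}\le-c^2-n^2-\ip{\Psi+\psi}{HMR}.
\end{equation}

We first check finiteness. By Eqs.~\ref{eq:apriori} and \ref{eq:Psi}, $\sup_t\|\Psi_t\|\le\frac12\int_0^\infty b_t\dl t<\infty$. Hence $\int_0^\infty|\omega_t|\dl t<\infty$, and integrating Eq.~\ref{eq:energy} shows that $\mathcal D<\infty$.

By Cauchy--Schwarz, $\int_0^\infty\rho_t\dl t\lesssim\Gap+\sqrt{\Gap\mathcal D}$. Integrate Lemma~\ref{lem:low} against $ds/s$, and absorb $\frac12\int|\omega_{4s}|\dl s=\frac12\int|\omega_s|\dl s$ into the left side. Together with Lemma~\ref{lem:key}, this gives
\begin{equation}\label{eq:almost}
\int_0^\infty\big(|\ip F\psi|+|\ip F\Psi|\big)\dl t\lesssim\Gap+\sqrt{\Gap\mathcal D}.
\end{equation}

Now return to Eq.~\ref{eq:energy}, with $HMR=H\Psi+FR(I+R)^{-1}$. By Lemma~\ref{lem:product},
\[
|\ip{\Psi+\psi}{H\Psi}|=|\ip H{(\Psi+\psi)\Psi^T}|\lesssim b\,\bar b .
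\]
Since $R(I+R)^{-1}=\frac12I-\frac12a(I+R)^{-2}$, we also have
\[
|\ip{\Psi+\psi}{FR(I+R)^{-1}}|\le\tfrac12|\ip F\Psi|+\tfrac12|\ip F\psi|+b\,n .
\]
Integrating Eq.~\ref{eq:energy} and using Eq.~\ref{eq:almost} gives $\mathcal D\lesssim\Gap+\sqrt{\Gap\mathcal D}$. As $\mathcal D$ is finite, $\mathcal D\lesssim\Gap$. Then Eq.~\ref{eq:almost} proves Eq.~\ref{eq:target}, and with it Eq.~\ref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:approx}

Let $p$ have finite second moment, and fix $0<t<T$. Let $p^{(j)}$ be $p$ conditioned on the ball of radius $j$, with mean $\mu_j$, covariance $\Sigma_j$ and Gaussian fit $g^{(j)}$. The distribution $p_t^{(j)}$ is regular, and its flow is that of $p^{(j)}$ with time shifted by $t$. Let $\Phi_j$ be the flow map of $p^{(j)}$ from time $t$ to time $T$. After centering, Eq.~\ref{eq:goal} with horizon $T-t$ says that
\[
\int\big|y-\mu_j-(\Sigma_j+tI)^{1/2}(\Sigma_j+TI)^{-1/2}(\Phi_j(y)-\mu_j)\big|^2p_t^{(j)}(y)\,dy\le C_0^2\,W_2^2\big(p_t^{(j)},g_t^{(j)}\big)
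\]
for a universal constant $C_0$.

As $j\to\infty$, $p^{(j)}\to p$ in total variation and in $W_2$. So the moments and the right side converge. The noised densities and their spatial derivatives converge uniformly on $[t,T]\times\R^D$. Thus the vector fields and their derivatives converge locally uniformly, and $\Phi_j$ converges pointwise to the flow map of $p$. Fatou's lemma gives Eq.~\ref{eq:finite} for $t>0$. Taking $L^2$ limits as $t\to0$ and as $T\to\infty$ gives Eq.~\ref{eq:finite} at $t=0$ and the upper bound in Eq.~\ref{eq:main}.

Finally, let $\tilde g=\N(\tilde\mu,\tilde\Sigma)$ be any Gaussian. Put $S=(\Sigma+tI)^{1/2}$ and $\tilde S=(\tilde\Sigma+tI)^{1/2}$. Then
\[
W_2^2(g_t,\tilde g_t)=|\mu-\tilde\mu|^2+\min_{O\ \mathrm{orthogonal}}|S-O\tilde S|^2 .
\]
The Araki--Yamagami inequality \cite{ay} states that $|(B_1^TB_1)^{1/2}-(B_2^TB_2)^{1/2}|\le\sqrt2\,|B_1-B_2|$ for all square matrices. It gives $|S-\tilde S|\le\sqrt2\,|S-O\tilde S|$, and hence
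\begin{equation}\label{eq:twogauss}
\|x_t^g-x_t^{\tilde g}\|\le\sqrt2\,W_2(g_t,\tilde g_t)\le\sqrt2\,W_2(p_t,\tilde g_t).
\end{equation}
With Eq.~\ref{eq:gelbrich} applied to $p_t$, we get $\|x_t-x_t^{\tilde g}\|\le(2C_0+\sqrt2)\,W_2(p_t,\tilde g_t)$. The lower bounds hold because $(x_t,x_t^{\tilde g})$ is a coupling of $p_t$ and $\tilde g_t$.\qed

\section{Derivation of the optimal transport example}
\label{app:ot}

Fix $k\ge1$. For $0<\eta\le1/(2k^2)$, let
\[
U(z)=\tfrac12z_1^2+\eta\,\big(z_2^2+\cos(kz_1)\sin z_2\big).
\]
Its second derivatives satisfy $U_{11}\ge\frac12$, $U_{22}\ge\eta$ and $U_{12}^2\le\eta^2k^2\le\eta/2$. So $U$ is convex, and $S=\partial U$ is the optimal map from $\N(0,I)$ to the law $p$ of
\[
X_1=z_1-\eta k\sin(kz_1)\sin z_2,\qquad X_2=\eta\,\big(2z_2+\cos(kz_1)\cos z_2\big).
\]

For $|e|\le1/(2k)$, the map $u\mapsto u-e\sin(ku)$ has derivative at least $\frac12$ and moves points by at most $\frac12$. Let $\varrho(x,e)$ be the density, relative to $\N(0,1)$, of the image of $\N(0,1)$ under this map. The change of variables formula gives $\varrho(x,0)=1$ and $|\partial_e^2\varrho(x,e)|\le C_ke^{|x|}$, where $e^{|x|}$ denotes the exponential. The relative density of $X_1$ is the average of $\varrho(x,\eta k\sin z_2)$ over $z_2$. Since $\E\sin z_2=0$, it equals $1+O_k(\eta^2\exp|x|)$. The $\chi^2$ divergence of $X_1$ from $\N(0,1)$ is therefore $O_k(\eta^4)$. By Talagrand's inequality $W_2^2\le2\,\mathrm{KL}\le2\chi^2$ \cite{talagrand}, the law of $X_1$ is within $O_k(\eta^2)$ of $\N(0,1)$.

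Let $\tilde g=\N(0,\operatorname{diag}(1,0))$, so that $x_0^{\tilde g}=(z_1,0)$. Since $\|X_2\|\le3\eta$, we have $W_2(p,\tilde g)\le4\eta$ for small $\eta$. Eqs.~\ref{eq:gelbrich} and \ref{eq:twogauss} give $W_2(p,g)\le8\eta$ and $\|x_0^g-(z_1,0)\|\le6\eta$. On the other hand,
\[
\|S(z)-(z_1,0)\|\ge\eta k\,\|\sin(kz_1)\|\,\|\sin z_2\|\ge0.4\,\eta k .
\]
Hence $\|S(z)-x_0^g\|\ge(0.4k-6)\eta$. Choosing $k$ with $0.4k-6>8L$, and then $\eta$ small, proves Proposition~\ref{prop:ot}.\qed

\end{document}
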